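\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ph}{\widehat P}
\newcommand{\vh}{\widehat v}
\newcommand{\Qh}{\widehat Q}
\newcommand{\Err}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}

\title{The Sample Complexity of Multi-Objective Reinforcement Learning\\ without Reward Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discounted Markov decision process with $S$ states, $A$ actions,
effective horizon $H$, and a generative model. Wang recently showed that
$\widetilde\Theta(SAH^3\varepsilon^{-2}\min\{S,\log(em)\})$ samples are
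necessary and sufficient to obtain $\varepsilon$-optimal policies for all
convex combinations of $m$ rewards at once. That algorithm rounds the
requested reward to a cover of the reward hull before it plans in the
empirical model. We ask whether the rounding can be dropped, and determine the
sample complexity of empirical planning without it. Up to logarithms in
$S,A,H,\varepsilon^{-1}$, it exceeds the minimax rate by the factor
\[
 \max\Bigl\{1,\ \min\bigl\{H,\ (m/D)^{1/2},\ (S/D)^{1/3}\bigr\}\Bigr\},
 \qquad D=\frac{H^2\log(em)}{\varepsilon^2}.
\]
Thus the plug-in method, which is near-optimal for one reward and for the
class of all bounded rewards, can require $H^4$ in place of $H^3$ for a convex
hull. We then show that this loss can be avoided without knowing the hull.
For $\varepsilon\le1$, the minimax rate is attained by a planner that sees
only the data and the requested scalar reward. It acts greedily in the
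empirical model and lowers the value of each state--action pair by a fixed
small fee whenever it uses that pair.
\end{abstract}

\section{Introduction}
The simplest way to use a simulator in reinforcement learning is to estimate
the transition kernel and solve the estimated Markov decision process (MDP).
This method, called empirical or plug-in planning, is a natural fit for
multi-objective reinforcement learning (MORL). The estimate does not involve
the rewards. Once it is built, a user can choose weights $w$ on the objectives
$r_1,\ldots,r_m$ and receive a policy for $r_w=\sum_iw_ir_i$ at no further
sampling cost. Since the weights may be chosen after looking at the results,
the guarantee should hold for all $w$ on one event.

Wang~\cite{wang} identified the minimax cost of such a guarantee as
$\widetilde\Theta(SAH^3\varepsilon^{-2}\min\{S,\log(em)\})$, where
$H=(1-\gamma)^{-1}$. The logarithmic bound is not proved for plug-in planning
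itself. The algorithm first moves $r_w$ by about $\varepsilon/H$, to a point
of a cover built from the reward dictionary $\{r_1,\ldots,r_m\}$. For the
reward that was actually requested, \cite{wang} has only the bound
$\widetilde O(S^2AH^3/\varepsilon^2)$. The rounding looks like a device of the
proof, because it discards information about a reward that is known exactly.
It is also the only step of the planner that needs the dictionary.
\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}\centering\itshape
How many samples are needed if the requested reward is not rounded, and does
an optimal planner have to know the reward dictionary?
\end{minipage}}
\end{center}
We answer the first question in all parameters and the second for
$\varepsilon\le1$.

\textbf{The rate of direct empirical planning.}
Without rounding, plug-in planning needs $\chi$ times the minimax number of
samples, up to logarithms, where $\chi$ is the factor displayed in the
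abstract (Theorem~\ref{thm:main}). The parameter $D$ is, up to logarithms, the
entropy bound for the cover used in~\cite{wang}. Rounding is unnecessary when
$m$ or $S$ is at most $D$. Its benefit then grows polynomially, and reaches a
full factor $H$ when $m\ge H^2D$ and $S\ge H^3D$.

\textbf{A lower bound from a search problem.}
The hard instance is a job search. After the data are drawn, some preference
makes the offers that appear in the sample slightly better than all others.
The empirical planner then expects a good offer at the next attempt, and pays
a small cost to reject every other offer. In the true model the sampled offers
rarely recur, so the cost is paid many times (Theorem~\ref{thm:lower}).

\textbf{A near-minimax planner that does not know the dictionary.}
The failure comes from trusting the same estimated transition repeatedly. We
charge the planner a fee of order $\varepsilon/H$ on each use of a
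state--action pair. The resulting rule depends on the empirical kernel, the
scalar reward, and $\varepsilon$. For $\varepsilon\le1$, it attains the minimax
rate for every dictionary (Theorem~\ref{thm:fee}). Hence the rate
of~\cite{wang} remains achievable when the hull is never disclosed to the
learner.

\subsection{Related work}
\textbf{Optimality of empirical planning.}
For one reward, plug-in planning and close variants need
$\widetilde O(SAH^3/\varepsilon^2)$ samples~\cite{azar,agarwal,li}. Zurek and
Chen~\cite{zurek} obtain $O(SAH^3\varepsilon^{-2}\log(SA/\delta))$ for the
unmodified method and all $\varepsilon\le H$, so a union bound covers a finite
list of rewards. The method is also near-optimal for all bounded rewards at
once~\cite[Theorem~5.1]{wang}. Our result shows that optimality fails for
classes between these two. A tight $H^4$ rate is known for
$Q$-learning~\cite{qlearning}, for a different reason. The failure of
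empirical risk minimization in stochastic convex optimization~\cite{feldman}
is closer in spirit, since there too a high-dimensional parameter can encode
the sample.

\textbf{Many rewards from one dataset.}
Earlier uniform guarantees over preferences are linear in $m$ or in
$\min\{m,S\}$~\cite{zhou,wu}. Logarithmic dependence on $m$ is known for finite
lists, whether unknown during exploration~\cite{zhang} or known~\cite{chen}.
Reward-free learning~\cite{jin} needs no information about the rewards and
pays a factor $S$. Table~\ref{tab:prior} compares the results for the
discounted generative model.

\textbf{Techniques.}
We take from~\cite{wang} the covers of the hull, which go back to
Maurey~\cite{pisier}, the chaining of optimal values, and the one-sided
variance inequality. Proposition~\ref{prop:gap} extends that argument to
arbitrary policies. Our stopped MDPs are a version, for sets of state--action
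pairs, of the absorbing MDPs of~\cite{agarwal}. Monotonicity in the stopping
payoff is also exploited in~\cite{zurek}, for a single reward, and chaining
with brackets is classical~\cite{ossiander}. The fee resembles the way
real-time search devalues visited states to escape cycles~\cite{korf}. The
lower bound combines McCall's search model~\cite{mccall} with a Bloom
filter~\cite{bloom}.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Planner & Rewards served & Uses dictionary & Samples $\times\,\varepsilon^2$\\
\midrule
\cite{agarwal,zurek} & direct & one reward & no & $SAH^3$\\
\cite{wang} & direct & all bounded rewards & no & $S^2AH^3$\\
\cite{wang} & rounded & reward hull & yes & $SAH^3\log(em)$\\
\midrule
Theorem~\ref{thm:main} & direct & reward hull & no & $SAH^3\kappa\chi$\\
Theorem~\ref{thm:fee} ($\varepsilon\le1$) & with fees & reward hull & no & $SAH^3\kappa$\\
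\bottomrule
\end{tabular}
\caption{Sufficient sample sizes up to logarithms in
$S,A,H,\varepsilon^{-1}$, with $\kappa=\min\{S,\log(em)\}$. The fourth row is
tight for its planner. The fifth is tight among all learners.}
\label{tab:prior}
\end{table}

\section{Problem formulation}
\subsection{Model and reward class}
An MDP has $S$ states, $A$ actions, an unknown kernel $P$, and a discount
factor $\gamma\in[1/2,1)$. We call a state--action pair a \emph{row} and write
$\cZ$ for the set of rows. The dictionary $r_1,\ldots,r_m\in[0,1]^{\cZ}$ is
fixed before sampling, and $\cR$ is its convex hull. The discounted value of a
possibly history-dependent policy $\pi$ is $V_r^\pi$, and $V_r^*$ is the optimal
value. A learner queries the simulator and returns a rule
$r\mapsto\widehat\pi_r$. It \emph{succeeds} if
\begin{equation}\label{eq:target}
 V_r^*(s)-V_r^{\widehat\pi_r}(s)\le\varepsilon
 \qquad\text{for all }r\in\cR\text{ and all states }s.
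\end{equation}

\subsection{What does the planner see?}
Our learners draw $n$ next states from every row and form the empirical kernel
$\Ph$. A planner is \emph{dictionary-free} if $\widehat\pi_r$ depends only on
$\Ph$, $r$, $\gamma$, and $\varepsilon$. \emph{Direct planning} is the
dictionary-free planner that returns a deterministic stationary optimal policy
for $(\Ph,r)$. Let $N_{\rm dir}$ be the least value of $SAn$ for which direct
planning succeeds with probability at least $3/4$ on every kernel and
dictionary. Our bounds on $N_{\rm dir}$ hold for every tie-breaking rule.

Let $N^*$ be the corresponding minimum number of queries over all learners,
which may know the dictionary and sample adaptively. Throughout,
$0<\varepsilon\le H$, the letters $c,C$ denote absolute constants, and
\[
 \ell\triangleq\log(em),\qquad \kappa\triangleq\min\{S,\ell\},\qquad
 L\triangleq\log\frac{eSAH^2}{\varepsilon}.
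\]
For $S\ge3$, $A\ge2$, and $\varepsilon\le H/4096$, Theorems~3.1 and~6.5
of~\cite{wang} give
\begin{equation}\label{eq:minimax}
 c\,\frac{SAH^3\kappa}{\varepsilon^2L}\le N^*\le
 C\,\frac{SAH^3\kappa L^3}{\varepsilon^2},
 \qquad N^*\ge\frac{(S-2)AH^3}{12288\,\varepsilon^2}.
\end{equation}

\subsection{Notation and standard planning facts}
All unmarked norms are supremum norms, and a scalar added to a vector is added
to each entry. For $f\in\R^S$, let $Pf(z)$ and $\sigma(f)(z)$ be the mean and
standard deviation of $f$ under $P(\cdot\mid z)$, and put
$\Err f\triangleq(\Ph-P)f$. We also regard $f$ as a function of the row
$(s,a)$ through $s$. For $\rho\in\R^{\cZ}$, the optimal value and action-value
functions of $(\Ph,\rho)$ are $\vh_\rho$ and $\Qh_\rho$. Like all discounted
values, they are $H$-Lipschitz in $\rho$. The \emph{empirical gap} is
\[
 G_\rho(s,a)\triangleq\vh_\rho(s)-\Qh_\rho(s,a)\ge0 .
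\]

The occupancy of a policy from $s_0$ is
$\mu(z)=\sum_t\gamma^t\Prob(z_t=z)$, computed under the true kernel. It has
mass $H$. With $\mu(g)\triangleq\sum_z\mu(z)g(z)$, telescoping gives
\begin{equation}\label{eq:flow}
 \mu(f-\gamma Pf)=f(s_0).
\end{equation}
The next lemma is \cite[Lemma~4.4]{wang}, written for occupancies.

\begin{lemma}\label{lem:var}
Let $\|f\|\le\tau$, and let $\beta\ge0$ satisfy $f-\gamma Pf\le\beta$ on the
support of $\mu$. Then $\mu(\sigma(f)^2)\le16\tau(\tau+\mu(\beta))$.
\end{lemma}
\begin{proof}
Put $u=f+\tau\in[0,2\tau]^S$ and $b=u-\gamma Pu\le\beta+\tau/H$. Then
\[
 \gamma^2\sigma(f)^2=\gamma^2P(u^2)-(u-b)^2
 \le\gamma P(u^2)-u^2+4\tau(\beta+\tau/H).
\]
Apply $\mu$, and use \eqref{eq:flow} and $\gamma\ge1/2$.
\end{proof}

For $I\subseteq\cZ$ and $u\in\R^I$, modify the MDP $(\Ph,\rho)$ so that playing
$z\in I$ stops the process with payoff $u(z)$. Its optimal value $v_I(\rho,u)$
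is the unique solution of
\[
 v(s)=\max_aQ(s,a),\qquad Q=u\ \text{ on }I,\qquad
 Q=\rho+\gamma\Ph v\ \text{ off }I.
\]
This vector does not depend on the samples or rewards in $I$. Each entry is a
maximum, over policies, of affine functions of $(\rho,u)$. It is therefore
nondecreasing in $(\rho,u)$, and convex and $1$-Lipschitz in $u$. By uniqueness,
\begin{equation}\label{eq:stop}
 v_I(\rho-x/H,u)=v_I(\rho,u+x)-x\quad(x\in\R),
 \qquad \vh_\rho=v_I(\rho,\Qh_\rho|_I).
\end{equation}
More generally, the solution does not change if we enlarge $I$ and give each
added row its current $Q$-value as payoff.

\section{Main results: planning without rounding}\label{sec:main}
Define
\[
 D\triangleq\frac{H^2\ell}{\varepsilon^2},\qquad
 \chi\triangleq\max\Bigl\{1,\ \min\bigl\{H,\ (m/D)^{1/2},\ (S/D)^{1/3}\bigr\}\Bigr\}.
\]

\begin{theorem}[Sample complexity of direct planning]\label{thm:main}
For $S\ge3$, $A\ge2$, $m\ge1$, $H\ge2$, and $0<\varepsilon\le H/4096$,
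\[
 c\,\frac{SAH^3}{\varepsilon^2}\,\frac{\kappa\chi}{L^{3/2}}
 \ \le\ N_{\rm dir}\ \le\
 C\,\frac{SAH^3}{\varepsilon^2}\,\kappa\chi L^3 .
\]
In particular, $N_{\rm dir}=\widetilde\Theta(\chi N^*)$.
\end{theorem}

\textbf{Algorithm.}
The \emph{fee planner} sets $\varphi\triangleq\varepsilon/(32H)$ and starts
from $\rho_0=r$. At time $t$ it plays an action $a_t$ that maximizes
$\Qh_{\rho_t}(s_t,\cdot)$. It then lowers the reward of the single row
$z_t=(s_t,a_t)$ so that
\[
 \Qh_{\rho_{t+1}}(z_t)=\Qh_{\rho_t}(z_t)-\varphi .
\]
Explicitly, with $u=\Qh_{\rho_t}(z_t)-\varphi$ and $v=v_{\{z_t\}}(\rho_t,u)$, it
sets $\rho_{t+1}(z_t)=u-\gamma\Ph v(z_t)$, and then $\vh_{\rho_{t+1}}=v$. Each
step takes one planning call. The kernel $\Ph$ is never updated.

\begin{theorem}[A dictionary-free near-minimax planner]\label{thm:fee}
Let $H\ge2$, $0<\varepsilon\le1$, and $0<\delta<1$. For every kernel and every
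dictionary of $m$ rewards, the fee planner satisfies \eqref{eq:target} with
probability at least $1-\delta$ if
\[
 n\ge C\,\frac{H^3\kappa}{\varepsilon^2}\,L^7\bigl(L+\log(1/\delta)\bigr).
\]
\end{theorem}

\textbf{Proof structure.}
Section~\ref{sec:chain} shows that a policy is near-optimal once its empirical
gaps for a rounded reward have a small sum along the true trajectory. The
rounding appears only in this analysis. Sections~\ref{sec:direct}
and~\ref{sec:fee} bound that sum for the two planners.
Section~\ref{sec:lower} constructs the hard instance, and
Section~\ref{sec:assemble} deduces Theorem~\ref{thm:main}.

\section{A chaining bound for arbitrary policies}\label{sec:chain}
Set $\eta_j\triangleq2^{-j}$ and $\tau_j\triangleq H\eta_j$. Let $J$ be the
least integer with $\tau_J\le2^{-12}\varepsilon/H$, so that $J\le CL$. Put
\[
 h\triangleq\eta_J/J,\qquad \psi_j\triangleq\min\{m,4^j\ell\},\qquad
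 \Psi_j\triangleq\min\{S,\psi_j\}.
\]

\subsection{Finite reward covers}
Let $\cN_0=\{0\}$. For $1\le j\le J$, let $\cN_j$ consist of the averages of
$k_j=\lceil4^j\log(4SA)/2\rceil$ dictionary elements, with repetition. By
Hoeffding's inequality, the average of $k_j$ elements drawn with probabilities
$w$ is within $\eta_j$ of $r_w$ with probability at least $1/2$. Hence $\cN_j$
is an $\eta_j$-cover of $\cR$. Counting either sequences or multisets gives
$|\cN_j|\le\min\{m^{k_j},(k_j+1)^m\}$, so $\log|\cN_j|\le CL\psi_j$.

\subsection{Joint concentration over rows}
For $\|g\|\le8\tau_j$, define the \emph{score} $\xi_j(g,z)$ as the least
$\xi\ge0$ such that
\begin{equation}\label{eq:score}
 |\Err g(z)|\le\frac{\lambda\,\sigma(g)^2(z)}{8\tau_j}
 +\frac{8\tau_j\,\xi}{\lambda}+h
 \qquad\text{for all }\lambda\in(0,1].
\end{equation}
A fixed function has score of order $1/n$. A reward chosen from the data can
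have a larger score, but the next lemma shows that the excess is shared among
the rows.

\begin{lemma}\label{lem:conc}
Let $\Lambda\triangleq C(L+\log(1/\delta))$ with $C$ large enough. With
probability at least $1-\delta$, the following hold for all $1\le i,j\le J$ and
all nonempty $I'\subseteq I\subseteq\cZ$.
\begin{enumerate}
\item[(a)] If $\|g\|\le8\tau_j$, then
$\sum_{z\in I}\xi_j(g,z)\le\Lambda(S+|I|)/n$.
\item[(b)] Let $q,q'\in\cN_0\cup\dots\cup\cN_i$. For each $z\in I'$ let
$g_z=v_I(q,u_z)-v_I(q',u_z')+b_z$, where the scalar $b_z$ and the entries of
$u_z,u_z'\in\R^I$ lie in $[-10H,10H]$. If all $\|g_z\|\le8\tau_j$, then
\[
 \sum_{z\in I'}\xi_j(g_z,z)\le\Lambda(\psi_i+|I||I'|)/n .
\]
\item[(c)] If $g\in[0,1]^S$, then $\Ph g\le3\chi Pg+\Lambda(2S/\chi+1)/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $B=8\tau_j$. For a fixed $g'$ with $\|g'\|\le B$, let $x(g',z)$ be the
least $x\ge0$ with $|\Err g'(z)|\le\sqrt{2x}\,\sigma(g')(z)+4Bx/3$. Bernstein's
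inequality gives $\Prob(nx>y)\le2e^{-y}$, so $\E e^{nx/2}\le3$. The rows are
sampled independently. For functions $g_z'$ determined by the samples outside
$I$, we therefore have
\begin{equation}\label{eq:joint}
 \Prob\Bigl(n\sum_{z\in I'}x(g_z',z)>2|I'|\log3+2y\Bigr)\le e^{-y}.
\end{equation}
If $\|g-g'\|\le h/4$, then, with $x=x(g',z)$,
\[
 |\Err g|\le\sqrt{2x}\,\bigl(\sigma(g)+h/4\bigr)+\frac{4Bx}3+\frac h2
 \le\frac{\lambda\sigma(g)^2}{B}+\frac{2Bx}{\lambda}+h
\]
at $z$, by the arithmetic--geometric mean inequality and $h\le B$. Thus
$\xi_j(g,z)\le2x(g',z)$.

For (a), take $I'=I$ and round the entries of $g$ to a grid of spacing $h/4$.
For (b), round $u_z,u_z',b_z$ to a grid of spacing $h/12$. In both cases clip
the resulting functions to $[-B,B]$. This produces families within $h/4$ of the
given ones, from a list determined by the samples outside $I$. The list has
logarithmic size at most $CLS$ in (a) and $CL(\psi_i+|I||I'|)$ in (b). There
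are at most $J^2(2SA)^{|I|}$ choices of $(i,j,I,I')$ for each size $|I|$. Apply
\eqref{eq:joint} and a union bound, allowing failure probability
$2^{-|I|}\delta/3$ for each size in each part.

For (c), let $Y_z=\{y:P(y\mid z)<\Lambda/(n\chi)\}$. By Bernstein's inequality,
with probability at least $1-\delta/3$ we have
$\Ph(Y\mid z)\le2P(Y\mid z)+\Lambda/n$ for every $z$, whenever $Y$ is a singleton
or $Y=Y_z$. A state outside $Y_z$ then has $\Ph(y\mid z)\le3\chi P(y\mid z)$,
and $\Ph(Y_z\mid z)\le\Lambda(2S/\chi+1)/n$.
\end{proof}

Until Section~\ref{sec:lower}, we work on the event of this lemma.

\subsection{Small empirical gaps imply near-optimality}
\begin{proposition}\label{prop:gap}
Let $k\le J$ satisfy $\tau_k\le\varepsilon/8$, and suppose
\begin{equation}\label{eq:ncond}
 n\ge\frac{2^{22}J^2\Lambda H}{\varepsilon^2}
 \max_{1\le j\le k}\Psi_j\tau_j(\tau_j+\varepsilon).
\end{equation}
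Let $r\in\cR$ and $q\in\cN_k$ with $\|r-q\|\le\eta_k$. If the occupancy of a
policy $\pi$ from $s_0$ satisfies $\mu(G_q)\le\varepsilon/2$, then
$V_r^*(s_0)-V_r^\pi(s_0)\le\varepsilon$.
\end{proposition}
\begin{proof}
First let $\pi$ be arbitrary, and put $\Gamma=\mu(G_q)$. Choose $q_j\in\cN_j$
within $\eta_j$ of $q$, with $q_0=0$ and $q_k=q$. Define
\[
 f_j=\vh_q-\vh_{q_j},\qquad d_j=f_{j-1}-f_j,\qquad
 e=\sum_{j=1}^k|\Err d_j|,\qquad E=\mu(e).
\]
Then $\|f_j\|\le\tau_j$ and $|\Err f_j|\le e$. Since
$f_j-\gamma\Ph f_j=q-q_j+G_q-G_{q_j}$, we have
$f_j-\gamma Pf_j\le\eta_j+G_q+e$. Lemma~\ref{lem:var} gives
$\mu(\sigma(f_j)^2)\le16\tau_j(2\tau_j+\Gamma+E)$, and hence
\[
 \mu(\sigma(d_j)^2)\le320\,\tau_j(\tau_j+\Gamma+E).
\]
By \eqref{eq:stop} and Lemma~\ref{lem:conc}(a),(b) with $I=\{z\}$, every score
$\xi_j(d_j,z)$ is at most $2\Lambda\Psi_j/n$. Use \eqref{eq:score} with
$\lambda=\varepsilon/(2^{11}J(\tau_j+\varepsilon))$, apply $\mu$, and sum over
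$j$. By \eqref{eq:ncond}, the three terms contribute
\[
 E\le\frac{40}{2^{11}}(\varepsilon+\Gamma+E)+\frac{\varepsilon}{128}+\tau_J,
 \qquad\text{so}\qquad E\le\frac{\varepsilon+\Gamma}{16}.
\]
Identity \eqref{eq:flow} reads
$\vh_q(s_0)-V_q^\pi(s_0)=\Gamma+\gamma\mu(\Err\vh_q)$, and $\vh_q=f_0$. Therefore
\[
 -\frac{\varepsilon}{16}\le\vh_q(s_0)-V_q^\pi(s_0)
 \le\frac{\varepsilon+17\Gamma}{16}.
\]
Apply the left inequality to a policy that is optimal for $(P,q)$, and the
right one to the given policy. Its loss for $q$ is at most $21\varepsilon/32$.
Passing from $q$ to $r$ adds at most $2\tau_k\le\varepsilon/4$.
\end{proof}

To verify \eqref{eq:ncond} we use the following bounds, valid for $j\le k$:
\begin{equation}\label{eq:entropy}
 \Psi_j\tau_j^2\le H^2\kappa,\qquad
 \Psi_j\tau_j\le H\min\bigl\{S,\ \sqrt{\ell\min\{S,m\}},\ 2^k\ell\bigr\}.
\end{equation}

\section{The upper bound for direct planning}\label{sec:direct}
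\begin{theorem}\label{thm:upper}
If $n\ge CL^2\Lambda H^3\kappa\chi/\varepsilon^2$, direct planning satisfies
\eqref{eq:target} with probability at least $1-\delta$.
\end{theorem}

Fix $r\in\cR$, a deterministic stationary policy $\pi$ that is optimal for
$(\Ph,r)$, and its occupancy $\mu$ from some $s_0$. The proof depends on whether
\begin{equation}\label{eq:cube}
 1<(S/D)^{1/3}<\min\{H,(m/D)^{1/2}\}.
\end{equation}

\subsection{The horizon and objective regimes}
Suppose \eqref{eq:cube} fails. Then
$\min\{H,(m/D)^{1/2},(S/D)^{1/2}\}\le\chi$. Take $k=J$, so that
$2^k\le CH^2/\varepsilon$. By \eqref{eq:entropy},
$\varepsilon\Psi_j\tau_j\le CH^2\kappa\chi$: use the first entry of the minimum
if $S\le\ell$, and the other two if $S>\ell$. Hence \eqref{eq:ncond} holds. For
$q\in\cN_J$ within $\eta_J$ of $r$, every row used by $\pi$ has
$G_q\le2\tau_J$. Thus $\mu(G_q)\le2H\tau_J\le\varepsilon/2$, and
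Proposition~\ref{prop:gap} applies.

\subsection{The state regime}
Now assume \eqref{eq:cube}, so that $S=\chi^3D$, $\chi<H$, and $\kappa=\ell$. We
stop the chain earlier and treat the remainder separately. Let $k$ be least with
$\tau\triangleq\tau_k\le2^{-12}\varepsilon/\chi$. Then
$2^k\le CH\chi/\varepsilon$, and \eqref{eq:entropy} again gives
\eqref{eq:ncond}. Since $\psi_k\le C\chi^2D$ and $n$ exceeds a large multiple of
$\Lambda HD\chi$,
\begin{equation}\label{eq:three}
 \frac{\Lambda H}{n}\Bigl(1+\frac S{\chi^2}\Bigr)\le1,\qquad
 \frac{\Lambda H}{n}(\psi_k+\chi^2)\le\chi,\qquad
 \frac{\Lambda H}{n}\Bigl(\frac{2S}\chi+1\Bigr)\le\chi .
\end{equation}
Choose $q\in\cN_k$ within $\eta_k$ of $r$. Put $f=\vh_r-\vh_q$ and
$F=\mu((\Err f)_+)$. On the support of $\mu$ we have
$G_q=r-q+\gamma\Ph f-f\ge0$. Hence \eqref{eq:flow} and Lemma~\ref{lem:var} give
\begin{equation}\label{eq:F}
 \mu(G_q)\le2\tau+F,\qquad \mu(\sigma(f)^2)\le16\tau(2\tau+F).
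\end{equation}
Let $I=\{z:\mu(z)>H/\chi^2\}$ be the set of \emph{heavy} rows. Then
$|I|\le\chi^2$.

\textbf{Light rows are accurate for every function.}
Let $\|g\|\le8\tau$. Lemma~\ref{lem:conc}(a), applied to the rows whose score
exceeds $\Lambda/n$, gives $\sum_z(\xi_k(g,z)-\Lambda/n)_+\le\Lambda S/n$. By
\eqref{eq:three},
\begin{equation}\label{eq:light}
 \sum_{z\notin I}\mu(z)\,\xi_k(g,z)\le1 .
\end{equation}

\textbf{The policy seldom escapes from the heavy rows.}
Run $\pi$ in the empirical model from $y$, and let $T_I$ be the first time it
plays a row of $I$. Define $\omega(y)=1-\E\gamma^{T_I}\in[0,1]$ and
\[
 X=\sum_{z\in I}\mu(z)P\omega(z),\qquad
 E_\omega=\sum_{z\notin I}\mu(z)|\Err\omega(z)| .
\]
On the support of $\mu$, we have $\omega=0$ at heavy rows and
$\omega=1/H+\gamma\Ph\omega$ at the others. Lemma~\ref{lem:var} therefore gives
$\mu(\sigma(\omega)^2)\le16(2+E_\omega)$. Apply \eqref{eq:score} and
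\eqref{eq:light} to $8\tau\omega$ with $\lambda=1/32$. As $Hh\le\tau$, this
yields $E_\omega\le E_\omega/2+34$, so $E_\omega\le68$. By \eqref{eq:flow},
$0\le\omega(s_0)\le1+E_\omega-\gamma X$. Hence $X\le138$.

\textbf{A lower bracket controls the heavy rows.}
Let $W=v_I(q-\eta_k,\Qh_r|_I)$. We have $r-2\eta_k\le q-\eta_k\le r$.
Monotonicity, and the use of $\pi$ in the stopped MDP, give the two inequalities
\[
 0\le\vh_r-W\le2\tau\omega .
\]
Put $g=W-\vh_q=f-(\vh_r-W)$. Then $\|g\|\le3\tau$, and
\[
 (\Err f)_+\le|\Err g|+2\tau\Ph\omega,\qquad
 \sigma(g)^2\le2\sigma(f)^2+8\tau^2P\omega .
\]
By \eqref{eq:stop}, $g$ has the form required in Lemma~\ref{lem:conc}(b). Taking
$I'=\{z\}$ and using \eqref{eq:three} gives $\xi_k(g,z)\le\chi/H$ for each
$z\in I$. Part (c) and \eqref{eq:three} give
$\sum_{z\in I}\mu(z)\Ph\omega(z)\le(3X+1)\chi$.

Now use \eqref{eq:score} with $\lambda=1/8$, for $f$ on the light rows and for
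$g$ on the heavy rows. With \eqref{eq:F} and \eqref{eq:light},
\[
 F\le\frac{2\mu(\sigma(f)^2)+8\tau^2X}{64\tau}+64\tau(1+\chi)+\tau
 +2\tau(3X+1)\chi\le\frac F2+978\,\tau\chi .
\]
Thus $\mu(G_q)\le2\tau+F\le2^{11}\tau\chi\le\varepsilon/2$.
Proposition~\ref{prop:gap} completes the proof of Theorem~\ref{thm:upper}.\qed

\section{The upper bound for the fee planner}\label{sec:fee}
We prove Theorem~\ref{thm:fee}. Fine changes of the reward can inflate the
estimate at a row only to the extent that the plan expects to leave that row for
good. The same quantity determines how far the fee lowers the row's reward. We
show that the accumulated reductions pay for the inflation.

\subsection{Reduction to a bound along each trajectory}
Let $k$ be least with $\tau_k\le2^{-12}\varepsilon$. For $j\le k$ we have
$\varepsilon\le C\tau_j$, so \eqref{eq:entropy} gives \eqref{eq:ncond}. Fix
$r\in\cR$, choose $q_j\in\cN_j$ within $\eta_j$ of $r$, and put $q=q_k$. By
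Proposition~\ref{prop:gap}, it suffices to prove $\mu(G_q)\le\varepsilon/2$ for
the occupancy of the fee planner from any $s_0$.

Write $V_t=\vh_{\rho_t}$, $Q_t=\Qh_{\rho_t}$, $\theta_t=r-\rho_t$, and
$f_t=V_t-\vh_q$. The vectors $V_t$ and $V_{t+1}$ are values of the same MDP
stopped at $z_t$, with payoffs that differ by $\varphi$. So the entries of
$V_t-V_{t+1}$ and $Q_t-Q_{t+1}$ lie in $[0,\varphi]$. Define
\[
 \omega_t\triangleq1-\frac{V_t-V_{t+1}}{\varphi}\in[0,1]^S,\qquad
 \alpha_t\triangleq\frac{\rho_t(z_t)-\rho_{t+1}(z_t)}{\varphi}.
\]
Subtracting the two Bellman equations at $z_t$ gives
\begin{equation}\label{eq:alpha}
 \alpha_t=1-\gamma+\gamma\Ph\omega_t(z_t),\qquad\text{so}\qquad
 \max\{1/H,\ \Ph\omega_t(z_t)\}\le\alpha_t\le1 .
\end{equation}
Since the action is greedy, $V_t(s_t)=Q_{t+1}(z_t)+\varphi$. Consequently
\[
 G_q(z_t)=(r-q)(z_t)+\varphi+\gamma Pf_{t+1}(z_t)-f_t(s_t)+Y_t,
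 \qquad Y_t\triangleq\gamma\,\Err f_{t+1}(z_t)-\theta_{t+1}(z_t).
\]
Let $T=\lceil H\log(32H^2/\varepsilon)\rceil$. Times $t\ge T$ contribute at most
$\gamma^TH^2\le\varepsilon/32$ to $\mu(G_q)$. The function $f_{t+1}$ is
determined by $z_0,\ldots,z_t$, so the terms involving $f$ telescope in
expectation. As $f_T\le f_0$ and $\|f_0\|\le\tau_k$,
\begin{equation}\label{eq:account}
 \mu(G_q)\le\frac{\varepsilon}{32}+3\tau_k+H\varphi+\E\sum_{t<T}\gamma^tY_t .
\end{equation}

\begin{lemma}\label{lem:path}
On every trajectory and for every $N\le T$, we have
$\sum_{t<N}(Y_t-3\varphi)\le\varepsilon/8$.
\end{lemma}

The sum $\sum_{t<T}\gamma^t(Y_t-3\varphi)$ is a convex combination of these
partial sums. The lemma and \eqref{eq:account} thus give
$\mu(G_q)\le\varepsilon/32+3\tau_k+4H\varphi+\varepsilon/8<\varepsilon/2$, which
proves the theorem. The rest of this section proves the lemma.

\subsection{Nested lower brackets}
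Since $\varepsilon\le1$ and $H\ge2$, we have $\tau_k\le T\varphi\le H/8$. Let
$j_0$ be the largest index with $\tau_{j_0}\ge2T\varphi$, and let $j_1$ be the
largest with $4\tau_{j_1}\ge\varphi$. Then $2\le j_0\le j_1\le J$. For $t\le T$,
both $\|f_t\|$ and $\|Q_t-\Qh_q\|$ are at most $\tau_k+T\varphi\le\tau_{j_0}$.

Fix $t<T$. Abbreviate $z=z_t$, $u=Q_{t+1}(z)$, and $v=v_{\{z\}}$. For
$j_0\le j\le j_1$ define
\[
 W_j\triangleq v(q_j-3\eta_j-\theta_{t+1},\,u).
\]
The inequalities $r-4\eta_j\le q_j-3\eta_j\le r-2\eta_j$ imply
$W_{j_0}\le\dots\le W_{j_1}\le V_{t+1}$. The convex function
$x\mapsto v(\rho_{t+1},u+x)$ equals $V_{t+1}$ at $x=0$ and $V_t$ at $x=\varphi$.
Because $4\tau_j\ge\varphi$, convexity and \eqref{eq:stop} give
\begin{equation}\label{eq:bracket}
 W_j\ge v(\rho_{t+1},u+4\tau_j)-4\tau_j\ge V_{t+1}-4\tau_j\omega_t .
\end{equation}
Let $b=u-\Qh_q(z)$, so that $|b|\le\tau_{j_0}$. Set
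\[
 g_{t,j_0}\triangleq\vh_q+b-W_{j_0},\qquad
 g_{t,j}\triangleq W_j-W_{j-1}\quad(j_0<j\le j_1).
\]
We claim that for all $j_0\le j\le j_1$,
\begin{equation}\label{eq:g}
 0\le g_{t,j}\le8\tau_j,\qquad \Ph g_{t,j}(z)\le8\tau_j\alpha_t .
\end{equation}
For $j>j_0$ this follows from \eqref{eq:alpha} and \eqref{eq:bracket}. For
$j=j_0$, note that $\vh_q+b=v(q+b/H,u)$ and $q+b/H\ge r-2\eta_{j_0}$.
Monotonicity and $\theta_{t+1}\ge0$ then give $g_{t,j_0}\ge0$. Moreover
$\vh_q+b-V_{t+1}\le2\tau_{j_0}$, and the Bellman equations at $z$ give
\[
 \Ph(\vh_q+b-V_{t+1})(z)=\gamma^{-1}\bigl(r-q-b/H-\theta_{t+1}\bigr)(z)
 \le4\eta_{j_0}\le4\tau_{j_0}\alpha_t .
\]
Adding the bound on $V_{t+1}-W_{j_0}$ from \eqref{eq:bracket} proves the claim.

Finally, $0\le V_{t+1}-W_{j_1}\le4\tau_{j_1}<2\varphi$, and $\Err$ annihilates
constants. Hence
\begin{equation}\label{eq:decomp}
 \Err f_{t+1}\le2\varphi+\sum_{j_0<j\le j_1}\Err g_{t,j}-\Err g_{t,j_0}.
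\end{equation}

\subsection{Charging the errors to the fees}
\begin{proof}[Proof of Lemma~\ref{lem:path}]
Suppose first that $S\le\ell$. Then $n\ge256T^2\Lambda S$. Apply
Lemma~\ref{lem:conc}(a) to $f_{t+1}$ and the single row $z_t$, and take
$\lambda=\varphi/\tau_{j_0}$ in \eqref{eq:score}. Since $\tau_{j_0}<4T\varphi$,
this gives $|\Err f_{t+1}(z_t)|\le3\varphi$, so $Y_t\le3\varphi$.

Now let $\kappa=\ell$. If $0\le g\le8\tau_j$, then
$\sigma(g)^2\le8\tau_j(\Ph g+|\Err g|)$. Using \eqref{eq:score} with $\lambda/2$
and rearranging gives
\begin{equation}\label{eq:relative}
 |\Err g(z)|\le\lambda\Ph g(z)+\frac{32\tau_j\,\xi_j(g,z)}{\lambda}+2h
 \qquad(0<\lambda\le1).
\end{equation}
Without the absolute value, \eqref{eq:relative} also holds for $\lambda>1$,
because $\Err g\le\Ph g$. This is the reason for bracketing from below.

Let $\nu_t\ge1$ count the times $t'$ with $t\le t'<N$ and $z_{t'}=z_t$. The
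reduction made at time $t$ is in force at each of these times, so
\begin{equation}\label{eq:fees}
 \sum_{t<N}\theta_{t+1}(z_t)=\varphi\sum_{t<N}\nu_t\alpha_t .
\end{equation}
Apply \eqref{eq:relative} to $g_{t,j}$ with $\lambda=\nu_t\varphi/(8J\tau_j)$.
The only level that enters \eqref{eq:decomp} with a minus sign is $j_0$, and
there $\lambda\le1$. By \eqref{eq:g} and $2Jh\le\varphi$,
\[
 \Err f_{t+1}(z_t)\le3\varphi+\varphi\nu_t\alpha_t
 +\frac{256J}{\varphi\nu_t}\sum_{j=j_0}^{j_1}\tau_j^2\,\xi_j(g_{t,j},z_t).
\]
The right side is nonnegative, so it also bounds $\gamma\,\Err f_{t+1}(z_t)$.
Summing over $t$ and subtracting \eqref{eq:fees} yields
\begin{equation}\label{eq:left}
 \sum_{t<N}(Y_t-3\varphi)\le\frac{256J}{\varphi}\sum_{j=j_0}^{j_1}
 \sum_{\nu=1}^{T}\frac{\tau_j^2}{\nu}
 \sum_{t<N:\,\nu_t=\nu}\xi_j(g_{t,j},z_t).
\end{equation}

Let $I=\{z_t:t<N\}$. For fixed $\nu$, the times with $\nu_t=\nu$ have distinct
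rows, which form a set $I'\subseteq I$. Each $\theta_{t+1}$ vanishes off $I$.
Enlarging the stopping set to $I$ and using \eqref{eq:stop}, we can thus write
$W_j=v_I(q_j,u')-3\tau_j$, with $u'\in[-10H,10H]^I$ depending on $t$ and $j$.
Likewise $\vh_q=v_I(q,\Qh_q|_I)$. So Lemma~\ref{lem:conc}(b) bounds the
innermost sum in \eqref{eq:left} by $\Lambda(\psi_{\max\{j,k\}}+T^2)/n$.

We have $T\le CHL$, $\tau_{j_0}\le CL\varepsilon$, and $\tau_k\ge c\varepsilon$.
For $j\ge j_0$ and $\varepsilon\le1$, it follows that
\[
 \tau_j^2\bigl(\psi_{\max\{j,k\}}+T^2\bigr)
 \le CL^2H^2\ell+CL^4H^2\varepsilon^2\le CL^4H^2\ell .
\]
The right side of \eqref{eq:left} is therefore at most
$CL^7\Lambda H^3\ell/(n\varepsilon)$. The assumed sample size makes this at most
$\varepsilon/8$.
\end{proof}

\section{The lower bound}\label{sec:lower}
We need a small dictionary whose hull can single out the sampled states. We
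start from a standard property of Hadamard matrices.

\begin{lemma}\label{lem:hadamard}
Let $d$ be a power of two and $k\ge1$. There is a set
$\Sigma\subseteq\{-1,1\}^{dk}$ of $(2d)^k$ vectors whose convex hull contains
$d^{-1/2}[-1,1]^{dk}$.
\end{lemma}
\begin{proof}
Expand $x\in[-1,1]^d$ in the rows of a Hadamard matrix of order $d$. The
coefficient vector has Euclidean norm at most $1$, hence $\ell_1$ norm at most
$\sqrt d$. So $x/\sqrt d$ lies in the hull of the $2d$ signed rows. Let $\Sigma$
be the $k$-fold product of this set of signed rows.
\end{proof}

\begin{theorem}[Failure of direct planning]\label{thm:lower}
Let $A\ge2$, let $d$ be a power of two, let $k\ge1$ be an integer, and let
$36\le K\le\min\{H,8\sqrt d\}$. Put $M=\lceil Kdk\rceil$ and
$B=\lceil8\log(8S)\rceil$. Assume
\[
 S\ge M+1,\qquad m\ge B(2d)^k,\qquad H\le n\le\frac{dkH}{8K}.
\]
There are a kernel and a dictionary for which the following holds with
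probability at least $3/4$. For some $r\in\cR$, every optimal policy of
$(\Ph,r)$ has loss at least $KH/(64\sqrt d)$ in the true MDP.
\end{theorem}

\begin{proof}
We use rewards in $[-1,1]$. The map $r\mapsto(1+r)/2$ brings them into $[0,1]$,
preserves optimal policies, and halves all losses. Put $\eta=d^{-1/2}$, $p=K/H$,
and $\beta=K\eta/8\le1$.

\textbf{Constructing the dynamics and the dictionary.}
There is a search state $o$, and there are offer states $y_1,\ldots,y_M$. At $o$,
the first action moves to a uniformly random offer with probability $p$ and
otherwise remains at $o$. The other actions remain at $o$. At $y_j$, the first
action \emph{accepts} and remains at $y_j$, while the other actions
\emph{reject} and return to $o$. Unused states are absorbing.

Draw independent uniformly random maps $\zeta_1,\ldots,\zeta_B:[M]\to[dk]$. For
each $i\in[B]$ and $x\in\Sigma$, include the reward that pays $x(\zeta_i(j))$ for
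accepting at $y_j$ and pays $-\beta$ on every other row. Repeat rewards if
necessary to reach $m$.

\textbf{Choosing a preference that marks the sample.}
Let $U\subseteq[M]$ index the offers observed from the first action at $o$, and
let $\widehat p$ be the fraction of those $n$ samples that leave $o$. Since
$np\ge36$, Chebyshev's inequality gives $p/2\le\widehat p\le2p$ with probability
at least $7/8$. In that case $|U|\le2np\le dk/4$. Define
\[
 \phi_j=\frac1B\sum_{i=1}^B\mathbf 1\{\zeta_i(j)\notin\zeta_i(U)\}.
\]
Apply Lemma~\ref{lem:hadamard} for each $i$ and average over $i$. This gives a
reward $r$ in the hull that pays $-\eta\phi_j$ for accepting at $y_j$, and
$-\beta$ elsewhere.

For $j\in U$ we have $\phi_j=0$. For $j\notin U$, conditionally on the samples,
the $B$ indicators are independent with means at least $3/4$. Hoeffding's
inequality gives $\Prob(\phi_j<1/2)\le e^{-B/8}\le1/(8M)$. Hence, with
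probability at least $3/4$ over the maps and the samples, the bounds on
$\widehat p$ hold and $\phi_j\ge1/2$ for all $j\notin U$. Fix maps for which this
event has probability at least $3/4$ over the samples, and assume that it occurs.

\textbf{The planner rejects every unseen offer.}
In the empirical model, searching reaches an offer in $U$ after $1/\widehat p$
steps on average, and accepting it is free. So $\vh_r(o)\ge-2\beta/p$, and
rejection has empirical action value at least $-3\beta/p=-3H\eta/8$. If accepting
were optimal at $y_j$ with $j\notin U$, we would have
$\vh_r(y_j)=-H\eta\phi_j\le-H\eta/2$, a contradiction.

\textbf{Evaluating the true loss.}
Start the planner's policy at $o$ in the true MDP. It pays $\beta$ per step until
it reaches an offer in $U$, and no reward is positive. Each step reaches $U$ with
probability at most $p|U|/M\le1/H$. Its value is therefore at most
\[
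 -\beta\sum_{t\ge0}\gamma^t(1-1/H)^t\le-\frac{\beta H}{2}=-\frac{KH\eta}{16}.
\]
The policy that accepts the first offer has value at least
$-\beta/p-H\eta=-9H\eta/8$. For $K\ge36$ the difference is at least $KH\eta/32$.
Halving it proves the theorem.
\end{proof}

The usual pessimistic corrections do not remove this effect. When $K=H$, the
vector $\vh_r$ has zero empirical variance at every row. Suppose the Bellman
backup is penalized by a function of the sample count and the empirical variance.
Then $\vh_r$ minus a constant solves the penalized equation, with the same greedy
actions.

\section{Assembling the rate of direct planning}\label{sec:assemble}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper} with $\delta=1/4$.

For the lower bound, let $B=\lceil8\log(8S)\rceil\le CL$ and $K=\chi/\sqrt B$. If
$K<36$, then $\chi\le C\sqrt L$, and the claim follows from $N_{\rm dir}\ge N^*$
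and \eqref{eq:minimax}.

Suppose $K\ge36$. Then $\chi>1$, so $K\le H$, $K^2D\le m/B$, and $K^3D\le S$. Let
$d$ be the largest power of two not exceeding $(KH/(128\varepsilon))^2$, and let
\[
 k=\Bigl\lfloor\frac{\log(m/B)}{\log(2d)}\Bigr\rfloor .
\]
The assumption $\varepsilon\le H/4096$ gives $\sqrt d\ge K$. Since
$2d\le K^2D\le m/B$, we have $1\le k\le\ell$ and $B(2d)^k\le m$. Also
$Kdk\le2^{-14}K^3D\le2^{-14}S$, so $M+1\le S$. Finally,
$\ell\le1+\log B+2k\log(2d)\le CLk$.

Theorem~\ref{thm:lower} applies, and the loss it produces is at least
$2\varepsilon$. Direct planning therefore fails on some instance for each $n$
with $H\le n\le dkH/(8K)$. The last inequality in \eqref{eq:minimax} excludes
$n<H$. We conclude that
\[
 \frac{N_{\rm dir}}{SA}\ge\frac{dkH}{8K}
 \ge c\,\frac{KH^3\ell}{\varepsilon^2L}
 \ge c\,\frac{H^3\kappa\chi}{\varepsilon^2L^{3/2}} .\qedhere
\]
\end{proof}

\section{Discussion}
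A change of reward well below $\varepsilon/H$ changes no policy value by more
than a fraction of $\varepsilon$. It can still change the empirical optimal policy
on the states missing from the sample, and a convex hull contains many such
changes. This is why planning for the exact reward can be worse than planning for
a rounded one. Rounding removes the fine structure using the dictionary. The fee
limits how often the resulting error is incurred, and needs no dictionary.

Our lower bound concerns equal sampling of all rows, as in the procedures
of~\cite{wang}. Theorem~\ref{thm:fee} is proved only for $\varepsilon\le1$,
because of the term $T^2$ in the proof of Lemma~\ref{lem:path}, and its policies
are history-dependent. We do not know whether a dictionary-free planner can attain
the minimax rate for all $\varepsilon\le H$, or with stationary policies. The
logarithmic factors have not been optimized.

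\end{document}
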